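# Multiprocessor Scheduling with Rejection: A Simpler Proof of the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic, non-preemptive on-line scheduling on $m$ identical machines, where a job may be rejected for a penalty and the cost is the makespan plus the penalties paid. Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie proved that the best competitive ratio valid for all $m$ is $1+\phi\approx 2.618$, where $\phi$ is the golden ratio. We give simpler proofs of both halves of this theorem.

The upper bound comes from one potential function, checked job by job in two cases. It recovers the original guarantee for every $m$ and every value of the algorithm's parameter. The lower bound comes from one rule for choosing penalties and the divergence of the harmonic series. It gives the explicit bound $(1+\phi)/(1+10/\ln m)$ for every $m\ge2$, using only jobs of unit length.

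## 1 Introduction

On-line scheduling on parallel machines goes back to Graham's analysis of list scheduling [6]. Bartal et al. [2] extended the model by letting the scheduler pay to turn a job away. In their problem, *Multiprocessor Scheduling with Rejection* (MSR), each job has a processing time and a penalty. Either it runs without interruption on one of $m$ identical machines, or its penalty is paid. The cost of a solution is its makespan plus its total penalty.

An on-line algorithm knows $m$, but must decide irrevocably on each job before it sees the next. It is *$c$-competitive* if on every input its cost is at most $c$ times the optimum. All algorithms in this paper are deterministic.

As explained in [2], the problem extends ski rental [7]. Paying a penalty resembles renting. Accepting a job resembles buying, since the other machines can then work for the same length of time at no further cost. The main result of [2] determines the price of this uncertainty.

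**Main Theorem** (Bartal et al. [2]). *Some on-line MSR algorithm is $(1+\phi)$-competitive for all $m$, where $\phi=(1+\sqrt5)/2$. No smaller constant has this property, even if the algorithm depends on $m$.*

We give a new proof of the whole theorem. The original proof is the simplest earlier one that we know, so we describe ours by comparison with it.

For the upper bound we keep the algorithm of [2], its use of Graham's bound, and its accounting of an accepted job by its average load. The original analysis partitions the jobs according to the decisions of both the algorithm and the optimum. It then estimates the penalty of one class of wrongly rejected jobs. Finally, it bounds the longest accepted job by going back to its arrival and reusing the penalty estimate. The recent analysis by Baba et al. [1] of a version with predictions follows the same steps. We replace these steps by a potential function, in the usual manner of amortized analysis [9]. The idea is to start the potential as though the algorithm had already reached the optimal makespan. Each job then pays for itself, and no sets of jobs or distinguished jobs have to be tracked.

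For the lower bound we keep the two threats used in [2]. The adversary may stop at the first acceptance. It may also crowd $m+1$ unit jobs into the on-line schedule, while the off-line solution rejects one more job than the algorithm does. In [2] these threats are set up by

- a prefix of geometrically decreasing penalties,
- about $\log m/\log\log m$ blocks of rapidly growing size,
- an averaging argument that selects one block, and
- an off-line solution that transfers rejections from each block to the next.

We replace all four by a single rule: *after $k-1$ rejections, offer penalty $\varepsilon/k$.* This also reduces the error term from the $O(\log\log m/\log m)$ of that construction to $O(1/\log m)$.

Section 3 proves the upper bound and Section 4 the lower bound. Neither relies on any outside result. We do not treat the special bounds for few machines or the off-line algorithms of [2].

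## 2 Notation

A job is a pair $(p,w)$, with *processing time* $p\ge0$ and *penalty* $w\ge0$. Its *load* is $p/m$. The on-line and optimal costs are $Z^{ON}$ and $Z^{OPT}$. We use the identities $\phi^2=1+\phi$ and $1/\phi=\phi-1$.

At any point in the run of an algorithm, let $K$ be the total penalty of the jobs rejected so far plus the total load of the jobs accepted so far. Let $T$ be the largest processing time accepted so far, or $0$ if there is none.

*List scheduling* puts each accepted job on a machine that currently has the least work. The job that finishes last, say of length $p$, therefore starts no later than the total load of the other accepted jobs. So the makespan exceeds the total accepted load by at most $p-p/m$. This is Graham's bound [6], and it gives

$$
Z^{ON}\le K+\Bigl(1-\frac1m\Bigr)T. \tag{1}
$$

## 3 On-line scheduling with rejections

The algorithm is REJECT-TOTAL-PENALTY from [2], with parameter $\alpha>0$. We divide its penalty counter by $\alpha$, so that the counter can be compared directly with processing times, and call the result the *level* $V$.

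**Algorithm RTP($\alpha$).** Start with $V=0$. To each job $(p,w)$ apply the first rule that fits.

(i) If $w\le p/m$, reject the job.

(ii) If $V+w/\alpha\le p$, reject the job and add $w/\alpha$ to $V$.

(iii) Otherwise accept the job and place it by list scheduling.

The following is Theorem 1 of [2].

**Theorem 1.** *For all $m\ge1$ and $\alpha>0$, the algorithm RTP($\alpha$) is $c$-competitive whenever*

$$
c\ge 1+\Bigl(1-\frac1m\Bigr)\frac1\alpha
\qquad\text{and}\qquad
c\ge 2+\alpha-\frac2m. \tag{2}
$$

**Proof.** Suppose first that $\alpha\ge1/m$. Fix an input and an optimal solution for it, with makespan $C$ and total penalty $P$. As the algorithm runs, we follow the potential

$$
\Phi=K+\Bigl(\alpha-\frac1m\Bigr)\max\{C-V,\,0\}+\Bigl(1-\frac1m\Bigr)\max\{C,V,T\}.
$$

The middle term is a reserve for raising the level to $C$, and the last term prepays for a job of length $C$. Initially $\Phi=(1+\alpha-2/m)C$. At the end $\Phi\ge Z^{ON}$, by (1).

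Let a job $(p,w)$ arrive when the level is $V$. Two facts can be read off the rules.

(a) $K$ grows by $w$ under rule (ii), and by $\min\{w,p/m\}$ under the other two rules.

(b) If the level or $T$ changes, then it rises to $\min\{p,\,V+w/\alpha\}$.

*Case 1: the optimum rejects the job.* By (a), $K$ grows by at most $w$. By (b), the middle term does not grow, and $\max\{C,V,T\}$ grows by at most $w/\alpha$. Hence

$$
\Delta\Phi\le\Bigl(1+\Bigl(1-\frac1m\Bigr)\frac1\alpha\Bigr)w.
$$

*Case 2: the optimum accepts the job.* Then $p\le C$, so by (b) the last term does not change. Under rules (i) and (iii) only $K$ affects $\Phi$, and $\Delta\Phi\le p/m$. Under rule (ii) the level rises by $w/\alpha$ and ends at or below $p\le C$, so again

$$
\Delta\Phi=w-\Bigl(\alpha-\frac1m\Bigr)\frac w\alpha=\frac{w}{\alpha m}\le\frac pm.
$$

The penalties in Case 1 sum to $P$, and the loads in Case 2 sum to at most $C$. Adding all the increments to the initial value gives

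$$
Z^{ON}\le\Bigl(2+\alpha-\frac2m\Bigr)C+\Bigl(1+\Bigl(1-\frac1m\Bigr)\frac1\alpha\Bigr)P\le c\,(C+P)=c\,Z^{OPT}.
$$

Finally, let $\alpha<1/m$. Rule (ii) requires $p/m<w\le\alpha p$, so it is never used with parameter $\alpha$ or $1/m$. The two algorithms therefore coincide. We have just shown that RTP($1/m$) is $m$-competitive, and the first inequality in (2) gives $c\ge m$. $\square$

For $\alpha=\phi-1$, the right-hand sides in (2) are $1+\phi-\phi/m$ and $1+\phi-2/m$. This proves the first half of the Main Theorem.

**Theorem 2.** *For every $m$, RTP($\phi-1$) has competitive ratio at most $1+\phi-\phi/m$, and hence at most $1+\phi$.*

## 4 A lower bound for on-line algorithms

The adversary's aim is to make the algorithm accept a group of jobs that has tiny total penalty and outnumbers all the jobs rejected so far. The algorithm can prevent this only by paying the terms of a harmonic series.

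**Theorem 3.** *Let $m\ge2$. If an on-line MSR algorithm for $m$ machines is $\beta$-competitive on inputs whose processing times all equal $1$, then*

$$
\beta\ge\frac{1+\phi}{1+10/\ln m}.
$$

**Proof.** We may assume $\beta<3$. Put $\varepsilon=6/\ln m$. The adversary plays rounds $k=1,2,\dots$ as follows.

> In round $k$, offer jobs $(1,\varepsilon/k)$ one at a time. As soon as one is rejected, go to round $k+1$. If $k$ of them are accepted, stop.

Round $k$ has at most $k$ jobs. So the first $N=\lfloor\sqrt m\rfloor$ rounds have at most $m$ jobs, whose optimal cost is at most $1$. If all these rounds ended in rejections, the algorithm would pay

$$
\varepsilon\Bigl(1+\frac12+\dots+\frac1N\Bigr)\ge\varepsilon\ln(N+1)>\frac{\varepsilon\ln m}{2}=3>\beta,
$$

which is impossible. The adversary therefore stops in some round $k\le N$, having offered at most $m$ jobs. At that point the algorithm has rejected exactly $k-1$ jobs, and the $k$ jobs of the last round have total penalty $\varepsilon$.

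Let $a$ be the penalty that the algorithm paid before its first acceptance. We test the algorithm on two inputs.

*Cut the sequence just after the first accepted job.* The algorithm pays at least $1+a$, while rejecting everything costs at most $a+\varepsilon$. Thus

$$
1+a\le\beta\,(a+\varepsilon). \tag{3}
$$

*Extend the full sequence by jobs $(1,1)$ until it has $m+k$ jobs.* If the algorithm rejects a new job, its penalty is at least $a+1$ and its makespan is at least $1$. Otherwise it has accepted $m+1$ unit jobs, and its makespan is at least $2$. Either way it pays at least $2+a$. Off-line, we reject the $k$ jobs of the last round and give each of the other $m$ jobs its own machine, at cost $1+\varepsilon$. Thus

$$
2+a\le\beta\,(1+\varepsilon). \tag{4}
$$

Adding $\phi$ times (4) to (3), and using $1+2\phi=(1+\phi)\phi$, we get

$$
(1+\phi)(a+\phi)\le\beta\,(a+\phi+\phi^2\varepsilon)\le\beta\,(a+\phi)(1+\phi\varepsilon).
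$$

Divide by $a+\phi$. Since $\phi\varepsilon<10/\ln m$, the theorem follows. $\square$

Letting $m\to\infty$ gives Theorem 6 of [2], which is the second half of the Main Theorem.

**Corollary 4.** *For no constant $\beta<1+\phi$ is there an on-line MSR algorithm that is $\beta$-competitive for all $m$.*

## 5 Open problems and recent developments

Let $c_m$ be the optimal deterministic competitive ratio on $m\ge2$ machines. Theorems 2 and 3 give

$$
\frac{\phi}{m}\le 1+\phi-c_m\le\frac{27}{\ln m}.
$$

We do not know the true order of this gap.

For two machines, $c_2=\phi$ by [2]. Epstein and Zebedat-Haider found the optimal ratio for unit jobs on three machines [5]. They also studied unit jobs with a reordering buffer [3] and related rent-or-buy problems [4]. According to [1], Yang and Tan have recently settled three machines for arbitrary processing times.

Seiden [8] obtained a ratio of about $2.387$ for all $m$ when preemption is allowed. Our lower bound uses the absence of preemption in (4), where $m+1$ unit jobs force makespan $2$. It would be interesting to know whether a potential like that of Section 3 also simplifies the preemptive analysis.

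## References

[1] K. Baba, E. Bampis, G. Mitropoulos, and A. Pagourtzis. To schedule or not to schedule: A simple learning-augmented algorithm for online scheduling with rejections. arXiv:2612.18804, 2026.

[2] Y. Bartal, S. Leonardi, A. Marchetti-Spaccamela, J. Sgall, and L. Stougie. Multiprocessor scheduling with rejection. *SIAM J. Discrete Math.*, 13(1):64–78, 2000. Preliminary version in *Proc. 7th ACM-SIAM Symp. on Discrete Algorithms*, pages 95–103, 1996.

[3] L. Epstein and H. Zebedat-Haider. Online scheduling with rejection and reordering: Exact algorithms for unit size jobs. *J. Comb. Optim.*, doi:10.1007/s10878-012-9593-5.

[4] L. Epstein and H. Zebedat-Haider. Rent or buy problems with a fixed time horizon. *Theory Comput. Syst.*, doi:10.1007/s00224-014-9552-x.

[5] L. Epstein and H. Zebedat-Haider. Online scheduling of unit jobs on three machines with rejection: A tight result. *Inform. Process. Lett.*, 116(3):252–255, 2016.

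[6] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical J.*, 45:1563–1581, 1966.

[7] R. M. Karp. On-line algorithms versus off-line algorithms: How much is it worth to know the future? In *Proc. IFIP 12th World Computer Congress*, volume 1, pages 416–429. Elsevier, 1992.

[8] S. S. Seiden. Preemptive multiprocessor scheduling with rejection. *Theoret. Comput. Sci.*, 262:437–458, 2001.

[9] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Comm. ACM*, 28(2):202–208, 1985.
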